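# The Likelihood Ratio for Zero-Inflation in Count Regression Is Governed by the Convex Hull of the Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-inflated count regressions are routinely compared with their non-inflated counterparts by likelihood ratios and information criteria. We determine the size of the maximized log-likelihood ratio $\Lambda$ when there is no zero-inflation. We treat Poisson and negative binomial responses with a fixed number of coefficients, count predictors confined to a bounded range, and an unrestricted logistic predictor with $q$ coefficients for the excess zeros.

Let $F$ be the number of flags of the convex hull of the $n$ rows of the zero-inflation design. In general position, this is a constant times the number of facets. For every design with distinct rows and large $F$, we prove that $\Lambda\ge\log F-O(\log\log F)$ with high probability. If the nonzero maximal minors of the design have polynomially bounded ratios, then $\Lambda\le\log F^*+O(\log\log n)$ with high probability, where $F^*$ is the same count for a random subsample of $n/\log^2n$ rows. For i.i.d. designs with both properties, $\Lambda/\log n$ converges to a constant if and only if $\log F/\log n$ converges to that constant.

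It follows that the AIC and all fixed critical values report spurious zero-inflation with probability tending to one whenever the rows are distinct and $F\to\infty$. Under the condition on minors, the critical penalty over all designs is $\lfloor(q-1)/2\rfloor\log n$. It is attained by a single spline term and lies just below the BIC penalty.

*Key words: convex hull; information criteria; likelihood ratio; upper bound theorem; zero-inflated negative binomial; zero-inflated Poisson.*

## 1 Introduction

In zero-inflated regression [Lambert, 1992], a logistic model decides whether an observation is a structural zero or a draw from a count distribution. Klein, Kneib and Lang [2013] equip the probability of a structural zero with a structured additive predictor. They observe that the evidence for zero-inflation is hard to assess once overdispersion is allowed for, and that the fit becomes unstable when the data contain no excess zeros. Behind both observations lies a basic question: how much better does the zero-inflated model fit when zero-inflation is absent?

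Classical theory gives no answer, for three reasons:

- The smaller model is reached only as the zero-inflation predictor tends to $-\infty$.
- The covariate effects in that predictor are then unidentified.
- A steep predictor can cut off a small group of observations that happen to be zero and fit them perfectly.

For a constant probability of excess zeros, boundary asymptotics [Self and Liang, 1987] and score tests [van den Broek, 1995] are available; see Shedden and Ekvall [2026] for recent near-boundary theory. Score tests with covariates were developed by Jansakul and Hinde [2002]. Wilson [2015] pointed out that the popular Vuong test lacks justification here, and Campbell [2021] studied the consequences of preliminary checks for zero-inflation by simulation. These papers do not determine the likelihood ratio for an unrestricted logistic predictor.

We show that the third effect determines the leading term, and that its size is a combinatorial invariant of the design. Throughout, the number of coefficients is fixed and the count predictors are bounded. The contributions are as follows:

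- For fixed designs with distinct rows and a mild conditioning property, the log-likelihood ratio lies between the logarithmic flag counts of the design and of a subsample, up to iterated logarithms. No smoothness, general position or sampling model is assumed.
- For i.i.d. designs of this kind, the two bounds agree up to $(\log\log n)^2$ along a set of sample sizes of logarithmic density one. They also characterize exactly when $\Lambda/\log n$ has a constant limit.
- We obtain the exact leading constant for a spline term and for linear effects of covariates that are uniform on a smooth convex body. For additive splines we obtain two-sided bounds.
- We identify the critical multiple of $\log n$ that a penalty must exceed to protect against spurious zero-inflation over this class of designs.

The closest statistical results concern other unidentified models. Hartigan [1985] discovered divergence of the likelihood ratio for normal mixtures, where the rate is $\log\log n$ [Liu and Shao, 2004]. Fukumizu [2003] gave a general sufficient condition for divergence and a lower bound of order $\log n$ for neural networks. For location mixtures with bounded parameters, Gassiat and van Handel [2013] showed that penalties of order $\log\log n$ suffice. Our result identifies the leading term as a function of the design.

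The main step is a longest-run law for arbitrary point configurations. For points on a circle it reduces to the law of the longest run of heads [Erdős and Rényi, 1970]. For uniform points in a smooth body it is related to known results on the largest empty cap [Glasauer and Schneider, 1996]. Random sampling arguments [Clarkson and Shor, 1989] give upper bounds for such quantities, and we prove a converse with the sharp constant. The proof uses spread set families [Alweiss et al., 2021, Frankston et al., 2021], which Balogh et al. [2024] studied under bounded VC dimension. It also uses a counting lemma in the spirit of the bound on local minima of arrangements in Clarkson [1993].

Section 2 introduces the models and the design characteristics. Section 3 states the main results, Section 4 evaluates them for standard predictors, and Section 5 concludes. All proofs are in the supplement.

## 2 Count Regression with and without Zero-Inflation

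### 2.1 Observation Models

Let $\tilde p(y\mid\theta)$ be either the Poisson density with $\theta=\log\lambda$, or the negative binomial density with mean $\mu$, size $\delta$ and $\theta=(\log\mu,\log\delta)'$. The zero-inflated density is
$$
p(y\mid\theta,\pi)=\pi\,\mathbb 1_{\{0\}}(y)+(1-\pi)\,\tilde p(y\mid\theta).
$$
The responses $y_1,\dots,y_n$ are independent given the covariates.

### 2.2 Predictors

After basis expansion, the predictors are
$$
\theta_i=X_i\beta,\qquad \eta_i=\operatorname{logit}(\pi_i)=z_i'\gamma .
$$
The matrices $X_i$ are arbitrary. The count coefficients range over
$$
\mathcal B=\{\beta\in\mathbb R^p:\ \|X_i\beta\|_\infty\le b\text{ for all }i\}
$$
for a fixed $b$, and $\gamma$ ranges over all of $\mathbb R^q$. The vectors $z_i$ span $\mathbb R^q$ and have first entry one.

Write $L(\beta,\gamma)$ and $L_0(\beta)$ for the likelihoods with and without zero-inflation. Our object is
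$$
\Lambda=\log\sup_{\beta\in\mathcal B,\ \gamma\in\mathbb R^q}L(\beta,\gamma)-\log\sup_{\beta\in\mathcal B}L_0(\beta)\ \ge 0 .
$$
The usual test statistic is $2\Lambda$. All probabilities are computed under the model without zero-inflation, at a true value $\beta_0\in\mathcal B$.

### 2.3 Design Characteristics

A *flag* of a polytope is a maximal chain of nonempty faces: a vertex, an edge containing it, and so on. We use three quantities.

- $F$ is the number of flags of $\operatorname{conv}\{z_1,\dots,z_n\}$. In general position, $F$ equals $(q-1)!$ times the number of facets.
- $F^*$ is the number of flags of $\operatorname{conv}\{z_i:i\in R\}$. Here $R$ is a uniformly random subset of size $m(n)=\lceil n/\log^2n\rceil$, drawn independently of the data.
- $\Delta$ is the ratio of the largest to the smallest absolute value of a nonzero $q\times q$ minor of the matrix with rows $z_i'$.

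None of them involves the responses or depends on the choice of basis. Only the iterated logarithm of $\Delta$ will matter.

## 3 Theoretical Results

### 3.1 Fixed Designs

**Theorem 3.1.** *There are constants $C,F_0,n_0$, depending only on $p,q,b$, such that the following hold for every design and every $\beta_0\in\mathcal B$.*

*(a) If the $z_i$ are pairwise distinct and $F\ge F_0$, then*
$$
P\big(\Lambda<\log F-C\log\log F\big)\le \frac{C}{\log\log F}.
$$

*(b) If $n\ge n_0$, then*
$$
P\big(\Lambda>\log F^*+C\log\log(n\Delta)\big)\le\frac{C}{\log n}.
$$

The leading terms do not depend on the count distribution, on its parameters or on the covariates of the count part.

To see why, consider a group $S$ of observations that a hyperplane separates from the rest. If all its responses are zero, a steep predictor multiplies the likelihood by $1/P(y_i=0\text{ for all }i\in S)$. Thus an event of probability $e^{-t}$ yields a gain of $t$. The groups overlap heavily, but the theorem shows that they behave like $F$ independent opportunities when $F$ and $F^*$ are comparable.

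For fixed designs, $F^*$ cannot be replaced by $F$ in (b). Take $n-3$ integer points on a parabola and three integer points forming an enclosing triangle, all of polynomial size. Then $F=6$. With probability bounded away from zero, all three corners have zero responses. On that event, Proposition A.3 applied to the inner points and Lemma B.1 give $\Lambda\ge(1-o_P(1))\log n$.

### 3.2 Random Designs

Now let the $(X_i,z_i)$ be i.i.d. with $\|X_i\beta_0\|_\infty\le b$ almost surely, and index all quantities by $n$. Put $\Delta_n=\infty$ if the rows do not span $\mathbb R^q$. We call the design *nondegenerate* if the law of $z_i$ has no atoms and, for some $A$,
$$
P(\Delta_n>n^A)\le 1/n\qquad\text{for all large }n .
$$

**Theorem 3.2.** *Consider any nondegenerate i.i.d. design.*

*(a) For every $\alpha\ge0$, $\Lambda_n/\log n\to\alpha$ in probability if and only if $\log F_n/\log n\to\alpha$ in probability.*

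*(b) As $N\to\infty$,*
$$
\frac1{\log N}\sum_{3\le n\le N}\frac1n\,P\big(|\Lambda_n-\log F_n|>(\log\log n)^2\big)\longrightarrow0 .
$$
*Equivalently, these probabilities tend to zero along a set of sample sizes of logarithmic density one.*

### 3.3 Model Choice

Consider the rule that selects the zero-inflated model when $\Lambda>c_n$. The AIC has $c_n=q$, and the BIC has $c_n=(q/2)\log n$.

**Corollary 3.3.** *Let $n\to\infty$ with $p,q,b$ fixed.*

*(a) If $c_n$ is bounded, the rows are distinct and $F\to\infty$, then the probability of false selection tends to one.*

*(b) If $c_n=a\log n$ with $a>\lfloor(q-1)/2\rfloor$, then this probability tends to zero for every sequence of designs with $\log\log(n\Delta)=o(\log n)$.*

*(c) If $q\ge3$ and $c_n\le a\log n$ with $a<\lfloor(q-1)/2\rfloor$, then it tends to one for some designs with polynomially bounded $\Delta$.*

Part (a) covers the AIC and every critical value taken from a fixed chi-squared distribution or a mixture of such distributions. Part (b) covers the BIC. The BIC succeeds here because of the upper bound theorem for polytopes: a $d$-dimensional polytope with at most $n$ vertices has $O(n^{\lfloor d/2\rfloor})$ flags, and cyclic polytopes attain this order [McMullen, 1970, Billera and Ehrenborg, 2000].

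## 4 Special Cases

Splines below have degree at least two and fixed simple interior knots in $(0,1)$.

**Proposition 4.1.** *Let the observations be i.i.d. with $\|X_i\beta_0\|_\infty\le b$. Each of the following zero-inflation designs is nondegenerate.*

*(a) For linear effects of $d\ge2$ covariates that are uniform on a smooth convex body with everywhere positive curvature,*
$$
\Lambda_n=\frac{d-1}{d+1}\log n+O_P(\log\log n).
$$

*(b) For linear effects of $d\ge2$ nonsingular Gaussian covariates, $\Lambda_n=O_P(\log\log n)$ and*
$$
\Lambda_n\ge\Big(\frac{d-1}2-o_P(1)\Big)\log\log n .
$$

*(c) For a spline space of dimension $q$ in one covariate whose density on $[0,1]$ is bounded above and away from zero,*
$$
\Lambda_n=\Big\lfloor\frac{q-1}{2}\Big\rfloor\log n+O_P(\log\log n).
$$

*(d) For a sum of splines with $\kappa_1,\dots,\kappa_d\ge1$ interior knots, in covariates whose joint density on $[0,1]^d$ is bounded above and away from zero,*
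$$
\sum_{j=1}^d\Big\lfloor\frac{\kappa_j-1}{2}\Big\rfloor-o_P(1)\ \le\ \frac{\Lambda_n}{\log n}\ \le\ \Big\lfloor\frac{q-1}2\Big\rfloor+o_P(1).
$$

For example, one unpenalized cubic spline with twenty interior knots has $q=24$. It gains asymptotically $11\log n$ from noise alone, against a BIC penalty of $12\log n$.

The lower bound extends in two directions with the same proof:

- **Smoothing penalties.** If a quadratic penalty on $\gamma$ is subtracted, Theorem 3.1(a) applies to the unpenalized columns, provided they include the intercept and have distinct rows. For the usual second order penalties, these columns are the intercept and the linear trends.
- **Overdispersion.** The negative binomial law tends to the Poisson law as $\delta\to\infty$ and to the point mass at zero as $\delta\to0$. Hence Theorem 3.1(a) also holds when Poisson regression is compared with negative binomial regression with unrestricted $\log\delta_i=z_i'\gamma$.

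## 5 Summary and Conclusions

Under the conditions of Section 3, the spurious gain from a zero-inflation predictor is the logarithm of the combinatorial complexity of the convex hull of its design, up to lower order terms. The number of coefficients determines the worst case, and a spline term attains it.

The divergence comes from maximizing over the coefficients. For any proper prior, the integrated likelihood divided by the true likelihood has expectation one and is therefore bounded in probability. This supports Bayesian comparisons based on integrated likelihoods. We have not analyzed the deviance information criterion.

The results have limits. They concern the global supremum, which a local optimizer may miss. The constants in the error terms grow with $p$ and $q$, so the bounds do not supply finite-sample critical values, and we do not obtain a limit distribution. Heavily tied rows in the lower bound, unrestricted count predictors and a growing number of basis functions remain open.

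# Supplement

Positive constants $c,C$ may change from line to line. In Sections A and B they do not depend on $n$ or on the design.

## A A Longest-Run Law for Point Configurations

In this section the $z_i$ are pairwise distinct. A set $S\subset\{1,\dots,n\}$ is a *cut* if some $\gamma$ satisfies $z_i'\gamma>0$ on $S$ and $z_i'\gamma<0$ off $S$. These $\gamma$ form an open convex cone, the *cell* of $S$. The empty set is a cut. An *exit* of $S$ is an index $u\notin S$ such that $S\cup\{u\}$ is a cut.

The hyperplanes $z_i^\perp$ are distinct, so crossing a facet of a cell at a generic point changes exactly one sign. A cell is determined by its facet inequalities. Hence
$$
\operatorname{cell}(S)=\{\gamma:\ z_i'\gamma>0\text{ for }i\in S,\ \ z_u'\gamma<0\text{ for all exits }u\}.\tag{A.1}
$$
It follows that the rows of $S$ and of its exits together span $\mathbb R^q$. Otherwise the cell would contain a line, along which some $z_i'\gamma$ changes sign.

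### A.1 Two Counting Lemmas

**Lemma A.1.** *For every set $U$ of indices, at least $F/(q+|U|)^q$ cuts of size at most $q$ are disjoint from $U$.*

*Proof.* Fix a flag $G_1\subset\dots\subset G_q$. Let $I_j$ index the points in $G_j$, and put $I_0=\emptyset$. The points of $I_j$ span a linear space of dimension $j$. Every cut of the configuration $I_j$ is a cut of $I_{j+1}$: subtract a large multiple of a linear functional that vanishes on $G_j$ and is positive on all other points.

Start with $S_0=\emptyset$. Given $S_{j-1}\subset I_{j-1}$, regard it as a cut of $I_j$. By the spanning property, applied within the span of $I_j$, it has an exit $u_j\in I_j\setminus I_{j-1}$. Put $S_j=S_{j-1}\cup\{u_j\}$ if $u_j\notin U$, and $S_j=S_{j-1}$ otherwise. Then $S_q$ is a cut of size at most $q$ that avoids $U$.

By induction, $G_j$ is the smallest face containing the points $u_1,\dots,u_j$. So the flag is determined by a sequence of $q$ elements of $S_q\cup U$, and each cut arises from at most $(q+|U|)^q$ flags. ∎

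The proof also shows that $F\le n^q$.

**Lemma A.2.** *To every cut $S$ with $|S|\le k$ one can assign a sequence of at most $q$ exits of $S$, in such a way that no sequence is assigned to more than $(k+2q+2)^q$ cuts.*

*Proof.* Choose $T$ so large that, for every cut $S$, the polytope
$$
Q(S)=\{\gamma:\ z_i'\gamma\ge1\ (i\in S),\ \ z_u'\gamma\le-1\ (u\text{ an exit}),\ \ \|\gamma\|_\infty\le T\}
$$
is nonempty. By (A.1), $Q(S)\subset\operatorname{cell}(S)$. For each affine subspace $V$ containing a point at which at most $k$ of the values $z_i'\gamma$ are positive, fix one such point $\gamma_V$. This choice depends only on $V$.

Given $S$, start with $V=\mathbb R^q$ and any $\gamma\in Q(S)$. Stop if $\gamma=\gamma_V$. Otherwise move $\gamma$ in the direction $\gamma-\gamma_V$ as far as possible within $Q(S)$, possibly by distance zero. Some constraint blocks further movement. It is tight at the new point and is not constant on $V$.

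The blocking constraint cannot belong to an $i\in S$ with $z_i'\gamma_V\le0$, since $z_i'\gamma$ increases along the direction of movement. It therefore belongs to one of the at most $k$ indices with $z_i'\gamma_V>0$, to one of the $2q$ sides of the box, or to an exit. Record which of these $k+2q+1$ cases occurs. In the last case, append the exit to the sequence. Replace $V$ by its intersection with the hyperplane of the blocking constraint, and repeat.

Each step lowers $\dim V$, so the procedure stops after at most $q$ steps. There are at most $(k+2q+2)^q$ possible records. The record and the sequence of exits determine the successive subspaces. Hence they determine the final point $\gamma_V\in\operatorname{cell}(S)$, and so $S$. ∎

### A.2 The Heaviest Marked Cut

**Proposition A.3.** *Mark each index $i$ independently with probability $e^{-w_i}$, where $0<c_0\le w_i\le C_0$. Put $w(S)=\sum_{i\in S}w_i$, and let $W$ be the largest weight of a completely marked cut. There are $C,F_0$, depending only on $q,c_0,C_0$, such that for $F\ge F_0$,*
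$$
P(W<\log F-C\log\log F)\le1/\log F .
$$

*Proof.* Put $\ell=\log F$ and write $x\lesssim x'$ for $x\le\ell^Cx'$. Let $k=\lceil(\ell+qC_0)/c_0\rceil$, so that every set of weight at most $\ell+qC_0$ has at most $k$ elements. By Sauer's lemma, cuts induce at most $H=(k+1)^q$ subsets on any set of at most $k$ indices.

Let $\mathcal A$ be the class of nonempty intersections of two cuts, which need not be different. It induces at most $H^2$ subsets on such a set. Define
$$
K=4H\ell,\qquad K_1=2Ke^{qC_0},\qquad N=\Big\lfloor\frac{F}{(q+qK_1)^q}\Big\rfloor,\qquad M=\frac NK .
$$
For large $F$ we have $F\lesssim N$ and $N\ge K_1$.

**Step 1: an extremal spread family.** Choose distinct cuts $B_1,\dots,B_N$ of size at most $q$ successively. At each stage, avoid the set $U$ of indices that already lie in at least $N/K_1$ chosen cuts. Since $|U|\le qK_1$, Lemma A.1 provides at least $N$ candidates, so a new cut is always available. In the end, each index lies in at most $2N/K_1=Me^{-qC_0}$ of the $B_a$.

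Call a list of cuts $S_1,\dots,S_N$ *admissible* if $S_a\supset B_a$ for all $a$ and
$$
\deg(A):=\#\{a:A\subset S_a\}\le Me^{-w(A)}\qquad\text{for all }A\in\mathcal A.\tag{A.2}
$$
The list $(B_a)$ is admissible. Fix an admissible list that maximizes $\sum_a|S_a|$.

For nonempty $S_a$, taking $A=S_a$ in (A.2) gives $w(S_a)\le\log M\le\ell$. Thus $|S_a|\le k$ for all $a$. No cut occurs more than $H$ times in the list, because it contains at most $H$ of the distinct cuts $B_a$.

Moreover, every set $I$ of indices satisfies
$$
\deg(I)\lesssim Me^{-w(I)}.\tag{A.3}
$$
For $I=\emptyset$, this follows from $N=KM$. Otherwise we may suppose that $I\subset S_a$ for some $a$. Every $S_{a'}\supset I$ meets $S_a$ in one of at most $H$ members of $\mathcal A$, each containing $I$. Summing (A.2) over these members gives (A.3).

**Step 2: few cuts in the list are light.** Call $A\in\mathcal A$ *saturated* if $\deg(A)\ge\frac12Me^{-w(A)}$. For any set $I$ and any $x\ge0$,
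$$
\#\{A\text{ saturated}:\ A\supset I,\ w(A\setminus I)\le x\}\lesssim e^x.\tag{A.4}
$$
To see this, count pairs $(A,a)$ with $A$ as in (A.4) and $A\subset S_a$. There are at most $H^2\deg(I)$ pairs, and each $A$ occurs in at least $\frac12Me^{-w(I)-x}$ of them. Now use (A.3).

Let $0\le t\le\log M-C_0-1$. We claim that the number of sequences $A_1,\dots,A_r$ of saturated sets with
$$
r\le q,\qquad w(A_1\cup\dots\cup A_r)\le t+qC_0\tag{A.5}
$$
is $\lesssim e^t$. First fix $r$ and the integers
$$
x_j=\big\lceil w\big(A_j\setminus(A_1\cup\dots\cup A_{j-1})\big)\big\rceil .
$$
There are $\lesssim1$ choices, and $\sum_jx_j\le t+qC_0+q$. Given $A_1,\dots,A_{j-1}$, their union has at most $k$ elements, so its intersection with $A_j$ has at most $H^2$ possible values. Given that intersection, (A.4) leaves $\lesssim e^{x_j}$ choices for $A_j$. Multiplying proves the claim.

Call $a$ *light* if $w(S_a)\le t$. Let $a$ be light and let $u$ be an exit of $S_a$. By maximality, replacing $S_a$ by $S_a\cup\{u\}$ violates (A.2). Hence some $A\in\mathcal A$ with $u\in A\subset S_a\cup\{u\}$ satisfies
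$$
\deg(A)+1>Me^{-w(A)}\ge Me^{-t-C_0}>2 .
$$
This $A$ is saturated.

Apply this observation to the exits $u_1,\dots,u_r$ that Lemma A.2 assigns to $S_a$. We obtain saturated sets $A_j\ni u_j$ whose union lies in $S_a\cup\{u_1,\dots,u_r\}$, so (A.5) holds. Each such sequence of sets allows at most $k^q$ sequences of exits. Each sequence of exits is assigned to $\lesssim1$ cuts, and each cut occurs at most $H$ times in the list.

The number of light $a$ is therefore $\lesssim e^t$, uniformly in $t$. Take $t=\log N-C'\log\ell$ with $C'$ sufficiently large. For large $F$ this $t$ lies in the allowed range, and at most $N/2$ indices $a$ are light.

**Step 3: second moment.** Let
$$
Y=\sum_{a\text{ not light}}e^{w(S_a)}\,\mathbb 1\{S_a\text{ is completely marked}\}.
$$
Then $EY\ge N/2$. For fixed $a$, the nonempty sets $S_a\cap S_{a'}$ take at most $H$ values, all in $\mathcal A$. By (A.2),
$$
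\operatorname{Var}Y\le\sum_{a,a'}\big(e^{w(S_a\cap S_{a'})}-1\big)\le NHM .
$$
Chebyshev's inequality gives $P(Y=0)\le4HM/N=1/\ell$. If $Y>0$, then $W>t\ge\ell-C\log\ell$. ∎

## B Upper Bounds for the Likelihood

Write $\Lambda=\Lambda_1-\Lambda_0$, where
$$
\Lambda_1=\log\sup_{\beta,\gamma}\frac{L(\beta,\gamma)}{L_0(\beta_0)},\qquad
\Lambda_0=\log\sup_\beta\frac{L_0(\beta)}{L_0(\beta_0)}\ge0 .
$$
After discarding redundant coefficients and changing basis, we may assume $\sum_iX_i'X_i=I$.

### B.1 Elementary Estimates

On bounded sets of $\theta$, every derivative of $\log\tilde p(y\mid\theta)$ of fixed positive order is bounded by $C(1+y)$. On such sets, $y$ has a uniformly bounded exponential moment of some positive order, and $\tilde p(0\mid\theta)$ is bounded away from zero and one. We use three further facts.

*Identification.* For $\|\theta\|_\infty,\|\theta_0\|_\infty\le b$ and $\pi\in[0,1]$,
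$$
1-\sum_y\sqrt{p(y\mid\theta,\pi)\,\tilde p(y\mid\theta_0)}\ \ge\ c\,(\|\theta-\theta_0\|^2+\pi^2).\tag{B.1}
$$
Indeed, for $y=1,2$, the ratio $(y+1)p(y+1)/p(y)$ equals $\lambda$ in the Poisson case and $(y+\delta)\mu/(\mu+\delta)$ in the negative binomial case. Also $\pi=1-p(1)/\tilde p(1\mid\theta)$. So $(\theta,\pi)$ is a smooth function of $(p(1),p(2),p(3))$ near the compact set of non-inflated triples. Each probability differs from its null value by at most a constant times the Hellinger distance. This proves (B.1) when the left side is small. Otherwise it follows from boundedness of the parameters.

*Envelopes.* Suppose that $\theta$ varies over a bounded set of diameter $O(\varepsilon)$ and $\pi$ over an interval of length $\varepsilon$. For small $\varepsilon$,
$$
\sum_y\sup_{\theta,\pi}p(y\mid\theta,\pi)\le1+C\varepsilon.\tag{B.2}
$$
This follows from $\tilde p(y\mid\theta)\le e^{C\varepsilon(1+y)}\tilde p(y\mid\theta_1)$ for any fixed $\theta_1$ in the set.

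*Suprema on cubes.* For smooth $g$ on $[0,1]^D$, let $\partial_Jg$ be the derivative taken once in each coordinate of $J$. Iterating the one-dimensional bound $|g(v)|\le\int|g|+\int|g'|$ gives
$$
\sup|g|\le\sum_{J\subset\{1,\dots,D\}}\int|\partial_Jg|.\tag{B.3}
$$

**Lemma B.1.** $E\Lambda_0\le C$.

*Proof.* Let $G(\beta)=\log L_0(\beta)-E\log L_0(\beta)$ and $\Gamma=\sup_{\mathcal B}\|\nabla G\|$. The Kullback–Leibler divergence dominates the left side of (B.1). Since $\mathcal B$ is convex,
$$
\log\frac{L_0(\beta)}{L_0(\beta_0)}\le\Gamma\|\beta-\beta_0\|-c\|\beta-\beta_0\|^2\le\frac{\Gamma^2}{4c}.
$$

By Auerbach's lemma, the symmetric convex body $\mathcal B$ lies in a parallelepiped contained in $p\mathcal B$. Parametrize it affinely by a unit cube. Then all $\theta_i$ and their derivatives in the cube coordinates are bounded.

Let $X_{i,a}$ be column $a$ of $X_i$. At every point of the cube, $\partial_J(\partial G/\partial\beta_a)$ is a sum of independent centered variables with total variance at most $C\sum_i\|X_{i,a}\|^2=C$. Now (B.3) gives $E\Gamma^2\le C$. ∎

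**Lemma B.2.** *There is a constant $C_1$ such that, for large $n$ and with probability at least $1-1/n$, every $(\beta,\gamma)$ with $L(\beta,\gamma)\ge L_0(\beta_0)$ satisfies*
$$
\|\beta-\beta_0\|^2+\sum_i\pi_i^2\le C_1\log n.\tag{B.4}
$$

*Proof.* This is a standard bracketing argument; compare Wong and Shen [1995]. Put $\varepsilon=n^{-2}$. Partition the parameters by cubes of side $\varepsilon$ in $\beta$ and by the values $\lfloor\pi_i/\varepsilon\rfloor$. The latter are determined by at most $n/\varepsilon$ hyperplanes in $\mathbb R^q$. So there are at most $n^C$ pieces.

Consider a piece that contains a point violating (B.4). Let $p_i$ be the densities at that point, $\bar p_i$ their suprema over the piece, and $p_{0i}$ the true densities. By (B.2) and the Cauchy–Schwarz inequality,
$$
\sum_y\sqrt{\bar p_ip_{0i}}\le\sum_y\sqrt{p_ip_{0i}}+C/n .
$$
Markov's inequality and (B.1) yield
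$$
P\Big(\sup_{\text{piece}}L\ge L_0(\beta_0)\Big)\le\prod_i\sum_y\sqrt{\bar p_ip_{0i}}\le Cn^{-cC_1}.
$$
Sum over the pieces and choose $C_1$ large. ∎

The next lemma bounds the maximal likelihood sum of Shtarkov [1987].

**Lemma B.3.** *Let $p_i(y;v)$ be positive probability mass functions that are smooth in $v\in[0,1]^D$ and may be differentiated under the sum. Suppose that, for all $v$ and all $J\ne\emptyset$,*
$$
\sum_i\sum_y\frac{(\partial_Jp_i)^2}{p_i}\le C_2 .
$$
*Then $\sum_{y_1,y_2,\dots}\sup_v\prod_ip_i(y_i;v)$ is bounded by a constant depending only on $D$ and $C_2$.*

*Proof.* Put $P_v=\prod_ip_i$. The ratio $\partial_JP_v/P_v$ is a sum, over partitions $J_1,\dots,J_r$ of $J$, of the terms
$$
\sum_{i_1,\dots,i_r\text{ distinct}}\ \prod_{a=1}^r\frac{\partial_{J_a}p_{i_a}}{p_{i_a}} .
$$
Under $P_v$, all factors are centered, so summands with different index sets are orthogonal. Each index set has $r!$ orderings. The displayed sum therefore has second moment at most $r!\,C_2^r$. Hence $\sum_y|\partial_JP_v|\le C$, and (B.3) completes the proof. ∎

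### B.2 Covering the Parameter Space by Flags

**Proposition B.4.** *For large $n$, $P\big(\Lambda_1>\log F^*+C\log\log(n\Delta)\big)\le C/\log n$.*

*Proof.* **Step 1: reduction to a cone.** Let
$$
\mathcal C_R=\{\gamma:z_i'\gamma\le0\text{ for all }i\in R\}.
$$
If $\Lambda_1\ge1$, choose $(\hat\beta,\hat\gamma)$, as a function of the responses only, with $\log\{L(\hat\beta,\hat\gamma)/L_0(\beta_0)\}\ge\Lambda_1-1$. On the event of Lemma B.2, at most $4C_1\log n$ indices have $z_i'\hat\gamma>0$. The independent set $R$ meets them with probability at most $C/\log n$. So, outside an event of probability $C/\log n$, the chosen point satisfies (B.4) and $\hat\gamma\in\mathcal C_R$.

**Step 2: decomposition of the cone.** Call $g\ne0$ *elementary* if it is orthogonal to $q-1$ linearly independent rows. The values $z_i'g$ are then proportional to $q\times q$ minors. We normalize $g$ so that the smallest nonzero $|z_i'g|$ is one. The largest is then at most $\Delta$.

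There are at most $2n^{q-1}$ normalized elementary vectors. A fixed set of at least $q\log^3n$ indices is missed by $R$ with probability at most $n^{-q}$. Thus, with probability at least $1-2/n$, every elementary $g\in\mathcal C_R$ has at most $q\log^3n$ positive values $z_i'g$. Fix such an $R$.

Suppose first that the rows in $R$ span $\mathbb R^q$. Then $\mathcal C_R$ is pointed, its extreme rays are elementary, and by duality it has $F^*$ maximal chains of nonzero faces. Choose one extreme ray in each nonzero face. From a point of a face, subtract the largest possible multiple of the chosen ray; the remainder lies in a facet of that face. By induction, $\mathcal C_R$ is covered by $F^*$ cones, each generated by $q$ elementary vectors in $\mathcal C_R$, with repetitions allowed.

If the rows in $R$ do not span, complete their span by a minimal set of further rows. Then $\mathcal C_R$ is the direct sum of its lineality space and the pointed subcone orthogonal to the added rows. The preceding argument applies to the subcone. The lineality space has an elementary basis dual to the added rows, and we take all choices of signs for it. In every case, $2^qF^*$ cones suffice.

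**Step 3: partition of one cone.** Write $\gamma=\sum_{j=1}^qt_jg_j$ with $t_j\ge0$. Let $E$ be the set of $i$ with $z_i'g_j>0$ for some $j$. Then $|E|\le q^2\log^3n$, and for $i\notin E$,
$$
\eta_i=-\sum_jt_ja_{ij},\qquad a_{ij}\in\{0\}\cup[1,\Delta].
$$
Put $\varepsilon=(\log n)^{-3}$. Partition the parameters $(\beta,t)$ according to:

- the cube of side $\varepsilon$ that contains $\beta$;
- for each $j$, whether $t_j\le1/(n\Delta)$ (*small*), $t_j\ge\log n$ (*large*), or otherwise which interval of length $\varepsilon$ contains $\log t_j$;
- the values $\lfloor\pi_i/\varepsilon\rfloor$ for $i\in E$.

Keep only the pieces that contain a point satisfying (B.4). The last item involves at most $|E|/\varepsilon$ hyperplanes. Hence at most $(\log(n\Delta))^C$ pieces remain.

**Step 4: each piece satisfies $\sum_y\sup L\le C$.** We bound the factors with $i\in E$ and with $i\notin E$ separately. By (B.2), the former contribute at most $(1+C\varepsilon)^{|E|}\le C$.

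For $i\notin E$, make two modifications. First, set all small $t_j$ to zero. This changes each $\eta_i$ by at most $q/n$, and $|\partial\log p/\partial\eta|\le1$. Second, if $a_{ij}>0$ for some large $t_j$, replace $\pi_i\le1/n$ by zero, using $p\le(1+C/n)\tilde p$. Together the modifications cost a bounded factor.

The modified densities depend only on $\beta$ and the intermediate $\log t_j$. Rescale their ranges to a unit cube. Across this cube, each finite $\eta_i$ changes by a factor in $[e^{-\varepsilon},e^\varepsilon]$. Consider the modified version of the point that satisfies (B.4). If $|\eta_i|\le2\log n$ there, then $\pi_i$ varies by a bounded factor over the cube. Otherwise $\pi_i\le1/n$ throughout. So $\sum_{i\notin E}\pi_i^2\le C\log n$ on the whole cube.

A derivative of $\pi_i$ in $s\ge1$ distinct rescaled coordinates $\log t_j$ is bounded by
$$
C\pi_i(\varepsilon|\eta_i|)^s\le C\pi_i\,\varepsilon\log n+C/n .
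$$
The squares of these bounds have a bounded sum over $i\notin E$.

We now check the hypothesis of Lemma B.3, using $p_i\ge\tilde p_i/2$, which holds because $\eta_i\le0$. If $J$ contains a coordinate $\log t_j$, then $\sum_y(\partial_Jp_i)^2/p_i$ is at most $C$ times the square of the corresponding derivative of $\pi_i$. If $J$ contains only coordinates of $\beta$, it is at most $C\|X_{i,a}\|^2$ for any $a\in J$. In both cases the sum over $i$ is bounded. This proves the claim of Step 4.

**Step 5: conclusion.** Given $R$, take the supremum over all $(\beta,\gamma)\in\mathcal B\times\mathcal C_R$ that satisfy (B.4). Steps 2 to 4 give
$$
E\Big[\sup\frac{L(\beta,\gamma)}{L_0(\beta_0)}\,\Big|\,R\Big]=\sum_y\sup L(\beta,\gamma)\le F^*(\log(n\Delta))^C .
$$
Markov's inequality and Step 1 finish the proof. ∎

## C Proofs of the Results in Sections 3 and 4

### C.1 Proof of Theorem 3.1

Mark $i$ when $y_i=0$, so that $w_i=-\log\tilde p(0\mid X_i\beta_0)$. These weights lie between two positive constants. If $S$ is a completely marked cut and $\gamma\in\operatorname{cell}(S)$, then
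$$
\frac{L(\beta_0,s\gamma)}{L_0(\beta_0)}\longrightarrow e^{w(S)}\qquad(s\to\infty).
$$
Thus $\Lambda_1\ge W$. Lemma B.1 gives $P(\Lambda_0>\log\log F)\le C/\log\log F$, so (a) follows from Proposition A.3. Part (b) follows from $\Lambda\le\Lambda_1$ and Proposition B.4. ∎

### C.2 Proof of Theorem 3.2

Apply Theorem 3.1 conditionally on the design. When $F_n\le\log n$, use $\Lambda_n\ge0$ in place of part (a). With probability tending to one,
$$
\log F_n-C\log\log n\ \le\ \Lambda_n\ \le\ \log F_n^*+C\log\log n.\tag{C.1}
$$
The variable $F_n^*$ has the law of $F_{m(n)}$. Furthermore, $\log m(n)/\log n\to1$, and $m(n)$ takes every sufficiently large integer value. Both directions of (a) follow.

For (b), put $D_n=\log F_n^*-\log F_n$. Condition on a design with $\Delta_n\le n^A$ and $F_n\ge F_0$. Since $W\le\Lambda_1$, Propositions A.3 and B.4 give $D_n\ge-C\log\log n$ outside an event of probability at most $1/\log F_n+C/\log n$. We always have $-D_n\le\log F_n\le q\log n$. Therefore, unconditionally,
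$$
E\max(-D_n,0)\le C\log\log n.\tag{C.2}
$$

Let $\varphi(n)=E\log F_n\in[0,q\log n]$, so that $ED_n=\varphi(m(n))-\varphi(n)$. Differentiating $x/\log^2x$ shows that, for large $j$,
$$
\sum_{n:\,m(n)=j}\frac1n\le\frac1j\Big(1+\frac C{\log j}\Big).
$$
Hence
$$
\sum_{3\le n\le N}\frac{ED_n}{n}\le C+C\sum_{3\le j\le N}\frac{\varphi(j)}{j\log j}\le C\log N .
$$
Together with (C.2), this gives $\sum_{3\le n\le N}E|D_n|/n\le C\log N\log\log N$.

The indices with $\log n\le\sqrt{\log N}$ have total harmonic weight $o(\log N)$. For the others, $\log\log n\ge\frac12\log\log N$. Markov's inequality therefore yields
$$
\sum_{3\le n\le N}\frac1nP\Big(|D_n|>\tfrac12(\log\log n)^2\Big)=o(\log N).
$$
Combining this with (C.1) proves (b). ∎

### C.3 Proof of Corollary 3.3

Part (a) follows from Theorem 3.1(a). Part (b) follows from Theorem 3.1(b) and the bound $F^*\le Cn^{\lfloor(q-1)/2\rfloor}$.

For (c), take $z_i=(1,i,\dots,i^{q-1})'$. The minors are integers of polynomial size, so $\Delta$ is polynomially bounded. The convex hull is a cyclic polytope with $F\ge cn^{\lfloor(q-1)/2\rfloor}$. Apply Theorem 3.1(a). ∎

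### C.4 Proof of Proposition 4.1

*Nondegeneracy.* In each case the predictor space contains the covariates themselves, so the law of $z_i$ has no atoms. A minor is a piecewise polynomial, with finitely many pieces, in the covariates of $q$ observations.

For a fixed nonzero polynomial $g$, we have $P(|g|\le s)\le Cs^c$ under a nonsingular Gaussian law and under any bounded density with bounded support [Carbery and Wright, 2001]. A union bound over at most $n^q$ minors shows that all nonzero minors exceed $n^{-C}$ in absolute value, with probability $1-o(1/n)$. With probability $1-o(1/n)$, the entries are also polynomially bounded and the rows span $\mathbb R^q$.

*Linear effects.* The hull is almost surely simplicial, so $F_n$ is $d!$ times its number of facets. That number, divided by $n^{(d-1)/(d+1)}$ in case (a) and by $(\log n)^{(d-1)/2}$ in case (b), converges in probability to a positive constant [Reitzner, 2005, Hug and Reitzner, 2005]. Theorem 3.1 gives both assertions.

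*Splines.* The upper bounds follow from the upper bound theorem and Theorem 3.1(b). For the lower bounds it suffices to count faces, since $F$ is at least the number of nonempty faces divided by $q$.

Let $B_1,\dots,B_{2k+1}$ be consecutive B-splines, and let $\Omega$ be the interior of the union of their supports. For increasing arguments in $(0,1)$, the determinant $\det(B_a(x_s))$ is nonnegative. It is positive exactly when $B_s(x_s)>0$ for all $s$ [de Boor, 1976].

Since the degree is at least two, $B_{2a-1},B_{2a},B_{2a+1}$ are simultaneously positive on an open interval whose endpoints are nondecreasing in $a$. We can therefore fix disjoint intervals $I_1<\dots<I_k$ with these three functions positive on $I_a$. In each $I_a$, choose two adjacent sample values. Call the resulting nodes $\xi_1<\dots<\xi_{2k}$ and define the spline
$$
f(x)=\det\big(B(x),B(\xi_1),\dots,B(\xi_{2k})\big),\qquad B=(B_1,\dots,B_{2k+1})' .
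$$
A sample value that is not a node has an even number of nodes below it, so sorting the columns preserves the sign. As in Gale's evenness condition for cyclic polytopes, $f$ is thus nonnegative on the sample. By the positivity criterion, its zeros among the sample values in $\Omega$ are exactly the nodes.

For (c), take $k=\lfloor(q-1)/2\rfloor$. With probability tending to one, each $I_a$ contains at least $cn$ adjacent pairs. Different choices of pairs give different faces, so $F_n\ge cn^k$.

For (d), term $j$ has $\kappa_j$ consecutive B-splines that vanish on its first knot interval. Use $2k_j+1$ of them, where $k_j=\lfloor(\kappa_j-1)/2\rfloor$, to construct $f_j$ and $\Omega_j$ as above. If $k_j=0$, put $f_j=0$.

Let $T_j$ be the set of observations whose other covariates all lie in their respective first knot intervals. For term $j$, use only pairs that are adjacent in the full ordering of covariate $j$ and have both members in $T_j$. Given the values of covariate $j$, the events $i\in T_j$ are independent with probabilities bounded away from zero. So, with probability tending to one, each interval contains at least $cn$ eligible pairs.

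The function $\sum_jf_j$ is nonnegative on the sample. Among the observations of $T_j$ with covariate $j$ in $\Omega_j$, it vanishes exactly at the pairs chosen for term $j$. Different choices therefore give different faces, and $F_n\ge cn^{\sum_jk_j}$. Theorem 3.1(a) completes the proof. ∎
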